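\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\bH}{\mathbf H}
\newcommand{\bW}{\mathbf W}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\vol}{vol}

\title{The Price of Continuous Motion\\ in Dynamical Sensor Placement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Filters with moving sensors aim to maximize, at every instant, the inf-sup constant $\beta$ between an evolving approximation space of complex dimension $n$ and the space observed by $m$ sensors. Maximizers can jump, whereas sensors cannot. We ask how much stability is lost for this reason. Suppose that the approximation space evolves at bounded speed and that, at each time, some configuration of $m$ sensors with a uniformly well-conditioned Gram matrix achieves $\beta\ge b$. For every $m>n$ we construct a causal, continuous motion along which $\beta\gtrsim\frac{m-n}{m}\,b$ at all times. This factor is optimal up to a constant when $m-n\ge\sqrt n$, and no positive factor is possible when $m=n$. Without the conditioning assumption, even $2m-1$ Gaussian sensors cannot guarantee any fraction of $b$. The motion has finite but large speed, and our constants are not of practical size.
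\end{abstract}

\section{Introduction}

Waves and coherent structures drift away from fixed measurement devices. Mula, Pagliantini and Vismara \cite{MPV26} therefore couple their symplectic filter to sensors that move. The filter is defined as long as a stability constant $\beta$ is positive, and its error bound involves $\beta^{-1}$. They define the sensor trajectory as the maximizer of $\beta$ and approximate it by gradient steps. However, a sensor that leaves one informative region for another must cross the ground in between, and the remaining sensors have to keep the filter stable meanwhile. This paper asks which fraction of the instantaneous optimum a \emph{continuous} motion can retain.

Section~\ref{sec:problem} formulates the question and Section~\ref{sec:strategy} describes the construction. The results and their relation to the literature follow in Sections~\ref{sec:contrib} and~\ref{sec:earlier}.

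\subsection{The sensor motion problem}\label{sec:problem}

We write a state $(u^q,u^p)$ as $u^q+iu^p$. The phase space $\bH$ is then a complex Hilbert space, and the symplectic operator is multiplication by $-i$. An orthosymplectic basis with $2n$ elements is the same as an isometry $V:\C^n\to\bH$.

A sensor located at a point $x$ of a convex set $D\subseteq\R^d$ is described by a unit vector $w_x\in\bH$. It records the complex number $\langle u,w_x\rangle$, that is, one measurement of each component. The model case is the Gaussian local average, which after scaling reads
\begin{equation}\label{eq:gauss}
\bH=L^2(\R^d;\C),\qquad D=\R^d,\qquad w_x(y)=\pi^{-d/4}e^{-|y-x|^2/2}.
\end{equation}
For a configuration $\bar x=(x_1,\dots,x_m)$, let $\bW(\bar x)$ be the complex span of the $w_{x_i}$. The stability constant of \cite{MPV26} is
\[
\beta(V,\bar x)=\min_{|v|=1}\|P_{\bW(\bar x)}Vv\|.
\]
It is $1$-Lipschitz in $V$, and it does not decrease when a sensor is added.

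We call a configuration \emph{$\kappa$-conditioned} if the spectrum of its Gram matrix lies in $[1/\kappa,\kappa]$. For instance, Gaussian sensors are $2$-conditioned as soon as their mutual distances exceed a constant that depends only on $d$.

A \emph{motion} is a continuous map $t\mapsto\bar x(t)\in D^m$. Its starting point is not prescribed, and we do not impose collision avoidance.

\paragraph{Task and assumptions.} Find a motion that keeps $\beta(V(t),\bar x(t))$ large for all $t\ge0$, given numbers $\Lambda,b>0$, $\kappa\ge1$ and $N\ge m$ such that:
\begin{itemize}
\item[(A1)] the isometries $V(t)$ satisfy $\|V(t)-V(s)\|\le\Lambda|t-s|$ in operator norm;
\item[(A2)] for each $t$ we are given a $\kappa$-conditioned configuration $S(t)$ of $N$ points with $\beta(V(t),S(t))\ge b$.
\end{itemize}
No regularity of $S(t)$ is assumed. The main case is $N=m$, with $S(t)$ an instantaneous optimum among $\kappa$-conditioned configurations. A motion is \emph{causal} if $\bar x(t)$ depends only on these numbers and on $V(s),S(s)$ for $s\le t$. Causality is needed in \cite{MPV26}, where the measurements drive the evolution of $V$.

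\subsection{Main strategy for the motion}\label{sec:strategy}

The obvious solution uses two teams, one of which measures while the other travels. Each team needs at least $n$ members, so this is impossible for $m<2n$. The experiments of \cite{MPV26}, with $n=6$ and $m=8$, are in that regime.

We arrange the sensors in levels instead. Each level is chosen to cover directions that the coarser levels miss, and it is renewed faster than they are. Within a level, small cohorts are replaced in rotation. A new cohort must then suit all the configurations that it will belong to. If it lost a constant factor for this reason, the loss would enter the \emph{exponent} of the final bound. The key point, Lemma~\ref{lem:common}, is that a large cohort can serve several configurations almost as well as a single one. The losses of the levels then become summable.

\subsection{Contributions and outline of the paper}\label{sec:contrib}

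Let $\mathcal R(n,m)$ be the infimum of
\[
\frac1b\,\sup_{\text{motions}}\ \inf_{t}\ \beta(V(t),\bar x(t))
\]
over all instances satisfying (A1) and (A2) with $N=m$ and $\kappa=2$. Here and below, $c,C>0$ denote absolute constants. Theorems~\ref{thm:main} and~\ref{thm:sharp} give
\begin{equation}\label{eq:headline}
\mathcal R(n,n)=0,\qquad
c\,\frac{m-n}{m}\le\mathcal R(n,m)\le C\,\frac{m-n+\sqrt n}{m}\quad(m>n).
\end{equation}
Thus one spare sensor turns a total loss into a loss of at most $Cn$. The order of $\mathcal R$ is determined for $m-n\ge\sqrt n$, and a gap remains below that range. The lower bound holds for arbitrary sensors and is achieved causally. The upper bound holds for Gaussian sensors, even if they know the future and have unlimited speed. Theorem~\ref{thm:cluster} shows that the conditioning in (A2) cannot be dropped.

Section~\ref{sec:static} contains three static selection lemmas, and Section~\ref{sec:relay} builds the levels. Section~\ref{sec:stab} proves the stability bound and applies it to the filter. The obstructions are in Section~\ref{sec:limits}, with one auxiliary proof in Appendix~\ref{app:loc}.

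\subsection{Connections with earlier works}\label{sec:earlier}

\begin{itemize}
\item \textbf{Moving sensors.} The constant $\beta$ comes from the PBDW method \cite{MPPY15}. Moving the sensors so as to maximize it was proposed in \cite{MPV25}, which points out that the problem is non-concave. Neither \cite{MPV25} nor \cite{MPV26} bounds $\beta$ from below along the motion. Yin and Schaposnik \cite{YS26} show that a determinant-optimal sensor can jump across a graph under an arbitrarily small perturbation, and they give margin conditions that exclude this. We allow such jumps and control stability during the transit.

\item \textbf{Static selection.} Among the $N$ rows of an isometry with $n$ columns, one can select $m$ whose smallest singular value is at least $(\sqrt m-\sqrt n)/\sqrt N$, possibly with repetitions. This follows from the barrier method of Batson, Spielman and Srivastava \cite{BSS12}; see \cite{AB13,CD24} for minimal oversampling and \cite{GTZ97} for $m=n$. These results give no way of passing between the selections made at different times. Theorem~\ref{thm:main} reaches the same order, for every $m>n$, while moving one sensor at a time. We know of no earlier guarantee of this kind for $m<2n$.

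\item \textbf{Borrowed tools.} The trace-of-inverse potential is classical in subset selection \cite{AB13}, and Lemma~\ref{lem:barrier} adapts the lower barrier of \cite{BSS12}. Lemma~\ref{lem:common} uses exponential weights mixed with the uniform distribution, as in \cite{ACFS02}. Rebuilding levels at different rates is a standard device for dynamic data structures \cite{BS80}. The obstructions rely on estimates from \cite{Sz91,CD05,Na94}.
\end{itemize}

\section{Selection at a fixed time}\label{sec:static}

\subsection{The potential}

Let $m>n$. A \emph{normalized design} consists of a map $a:D\to\C^n$ and a finitely supported probability measure $\mu$ on $D$, with atoms of mass at most $1/m$, such that $\int aa^*\,d\mu=I$.

A \emph{family} $U$ is a finite list of points, possibly with repetitions, and $U+Y$ denotes concatenation. Let $A_U$ be the matrix with columns $a(x)$, $x\in U$, and let $\Pi_U$ be the orthogonal projection onto the complement of its range. Put
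\[
\tau(U)=1+\tr(A_U^*A_U)^{-1},\qquad
\omega_U(x)=\frac{1+|A_U^+a(x)|^2}{\tau(U)},
\]
where $A_U^+$ is the pseudoinverse. We set $\tau(\emptyset)=1$, and $\tau(U)=\infty$ if the columns are dependent. For independent columns, block inversion of the Gram matrix gives
\begin{equation}\label{eq:block}
\tau(U+Y)=\tau(U)+\tr\big[(I+B^*B)(A_Y^*\Pi_UA_Y)^{-1}\big],\qquad B=A_U^+A_Y.
\end{equation}
In particular, $\tau$ does not increase on passing to a subfamily. If $\tau(U)<\infty$, then
\begin{equation}\label{eq:step}
\tau(U+x)=\tau(U)\Big(1+\frac{\omega_U(x)}{|\Pi_Ua(x)|^2}\Big),\qquad
\int\omega_U\,d\mu=1,\qquad \int|\Pi_Ua|^2d\mu=n-|U|.
\end{equation}
Let $|U|=n-p$ with $p\ge1$. Comparing the two integrals, we find a point of $\supp\mu$ that multiplies $\tau$ by at most $1+1/p$. By iteration,
\begin{equation}\label{eq:greedy}
U\text{ extends, by points of }\supp\mu,\text{ to a family of $n$ points with }\tau\le(p+1)\tau(U).
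\end{equation}

\subsection{A common extension of several families}

\begin{lemma}\label{lem:common}
Let $q\ge10$ and $h\ge q^6$ be integers, and let $\rho>0$. Let $U_1,\dots,U_s$, $s\le q+2$, be families with finite $\tau$ whose vectors $a(x)$ together span a space of dimension at most $n-\rho-h$. Then there is a family $Y$ of $h$ points of $\supp\mu$ such that
\[
\log\tau(U_j+Y)\le\log\tau(U_j)+\Big(1+\frac3q\Big)\frac h\rho,\qquad 1\le j\le s.
\]
\end{lemma}

\begin{proof}
Put $\delta=1/q$ and $\alpha=\delta^2/s$. We build $Y$ point by point and maintain numbers $\Gamma_j$, initially zero. Given the current $Y$, let
\[
\pi_j=\frac{e^{\alpha\Gamma_j}}{\sum_ie^{\alpha\Gamma_i}},\qquad
\theta_j=(1-\delta)\pi_j+\frac\delta s,\qquad \Pi=\Pi_{U_1+\dots+U_s+Y}.
\]
We have $\int|\Pi a|^2d\mu\ge\rho$ and $\int\sum_j\theta_j\omega_{U_j+Y}\,d\mu=1$. Hence there is $y\in\supp\mu$ for which the numbers
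\[
\gamma_j=\rho\,\omega_{U_j+Y}(y)/|\Pi a(y)|^2
\]
satisfy $\sum_j\theta_j\gamma_j\le1$. Append $y$ to $Y$ and add $\gamma_j$ to $\Gamma_j$. Since $\Pi\preceq\Pi_{U_j+Y}$, formula \eqref{eq:step} shows that $\log\tau(U_j+Y)$ grows by at most $\gamma_j/\rho$.

The choice of $\theta_j$ gives $\alpha\gamma_j\le\delta$ and $\sum_j\pi_j\gamma_j\le1/(1-\delta)$. As $e^z\le1+(1+\delta)z$ on $[0,\delta]$, the step multiplies $\sum_je^{\alpha\Gamma_j}$ by at most $\exp(\alpha\frac{1+\delta}{1-\delta})$. After $h$ steps,
\[
\Gamma_j\le\frac{q+1}{q-1}\,h+q^2s\log s\le\frac{q+1}{q-1}\,h+q^4\le\Big(1+\frac3q\Big)h.\qedhere
\]
\end{proof}

\subsection{The last directions}

The levels will leave $p$ directions uncovered. The next lemma deals with them when many sensors are spare, and the following one when only one is.

\begin{lemma}\label{lem:barrier}
Let $|U|=n-p$ with $p\ge1$, let $\tau(U)\le\tau_*$, and let $h$ be an integer with $11p\le h\le m$. There is a family $Y$ of at most $h$ distinct points of $\supp\mu$ such that $A_{U+Y}A_{U+Y}^*\succeq\frac{h}{32\tau_*}I$.
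\end{lemma}

\begin{proof}
Put $\phi=4\tau_*\ge4$ and $\delta=1/(4\phi)$. Given $Y$, let $M=A_{U+Y}A_{U+Y}^*$, and define $l<\lambda_{\min}(M)$ by $\tr(M-l)^{-1}=\phi$. For $Y=\emptyset$ the matrix $M$ has $p$ zero eigenvalues, and the reciprocals of the others sum to less than $\tau_*$. Hence initially $l\ge-p/(3\tau_*)$. We show that, as long as $l<h/(32\tau_*)$, some new point raises $l$ by at least $\delta$. This suffices, because $h/16-p/3\ge h/32$.

Let $R_0=(M-l)^{-1}$ and $R=(M-l-\delta)^{-1}$. Since $\|R_0\|\le\phi$, we have $R_0\preceq R\preceq\frac43R_0$. Moreover
\[
\tr R-\phi=\delta\tr RR_0\le\delta\tr R^2,\qquad
\tr R\le\frac{n\tr R^2}{\tr R}\le\frac m4\tr R^2,\qquad l+\delta\le\frac m4 .
\]
The bound on the atoms gives $\int_{D\setminus Y}aa^*d\mu\succeq I-M/m$. Therefore
\[
\int_{D\setminus Y}|Ra|^2d\mu\ge\tr R^2-\frac{\tr R+(l+\delta)\tr R^2}{m}\ge\frac12\tr R^2 .
\]
On the other hand, $\delta\int(1+a^*Ra)\,d\mu\le\frac1{16}+\frac13<\frac12$. So some point of $\supp\mu\setminus Y$ satisfies $|Ra|^2/(1+a^*Ra)\ge\delta\tr R^2$. The Sherman--Morrison formula then gives $\tr(M+aa^*-l-\delta)^{-1}\le\phi$.
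\end{proof}

\begin{lemma}\label{lem:exchange}
Let $Z,Z'$ be families of $n$ points with $\tau(Z),\tau(Z')\le\tau_*$ and with a common subfamily $U$ of $n-p$ points, $p\ge1$. One can pass from $Z$ to $Z'$ by at most $3p$ replacements of a single point, using only points of $Z$, $Z'$ and $\supp\mu$, so that $\tau\le K_p\tau_*$ throughout. The constant $K_p$ depends only on $p$.
\end{lemma}

\begin{proof}
Let $\Omega=\omega_U+|\Pi_Ua|^2$, so that $\int\Omega\,d\mu=p+1$. The vectors $\zeta(x)=\Omega(x)^{-1/2}\Pi_Ua(x)$ lie in the unit ball of a $p$-dimensional space. For a family $Y$ of $p$ points put $\vol Y=|\det(\zeta(y))_{y\in Y}|\le1$. The smallest singular value of this matrix is at least $p^{-(p-1)/2}\vol Y$. Hence
$A_Y^*\Pi_UA_Y\succeq p^{1-p}(\vol Y)^2\operatorname{diag}(\Omega(y))$, and \eqref{eq:block} yields
\begin{equation}\label{eq:vol}
\tau(U+Y)\le\tau_*\big(1+p^p(\vol Y)^{-2}\big).
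\end{equation}

First replace the $p$ points of $Z\setminus U$ one after another. Deleting one of them leaves a family $T$ of $n-1$ points. By \eqref{eq:step}, we can insert $y\in\supp\mu$ with
\[
|\Pi_Ta(y)|^2\ge\frac{\omega_T(y)+\Omega(y)}{p+2}.
\]
This replacement multiplies $\tau$ by at most $p+3$. Also, $\zeta(y)$ has distance at least $(p+2)^{-1/2}$ from the span of the previously inserted vectors $\zeta$. We arrive at $U+Y$ with $\vol Y\ge v_0:=(p+2)^{-p/2}$. In the same way, $Z'$ is joined to some $U+Y'$ with $\vol Y'\ge v_0$.

Now insert the points of $Y'$ into $Y$ one after another. Let $X$ be the current family of $p$ points and $y'$ the next point to insert. Let $M$ be the matrix that expresses the basis $\zeta(Y')$ in the basis $\zeta(X)$. In the identity
\[
1=\sum_{x\in X}(M^{-1})_{y'x}M_{xy'},
\]
the points already inserted contribute zero, and Cramer's rule gives $|(M^{-1})_{y'x}|\le1/v_0$. Thus some other $x$ has $|M_{xy'}|\ge v_0/p$. Replacing it by $y'$ multiplies the volume by $|M_{xy'}|$. All volumes stay above $v_0(v_0/p)^p$, and \eqref{eq:vol} concludes the proof.
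\end{proof}

\section{The relay scheme}\label{sec:relay}

Let $(a_t,\mu_t)_{t\in\R}$ be normalized designs, with potentials $\tau_t$, such that
\begin{equation}\label{eq:slow}
|a_t(x)-a_s(x)|\le c_0m^{-3/2}|t-s|\qquad\text{for all }x\in D .
\end{equation}
Here $c_0\le1$ is a small absolute constant. For families of at most $m$ points, $A_U$ is then $(c_0/m)$-Lipschitz in $t$ in operator norm.

The function $\tau_t(U)^{-1/2}$ has the same Lipschitz constant. Indeed, if $A,A'$ have singular values $\sigma_i,\sigma_i'>0$, then $|\sigma_i^{-1}-\sigma_i'^{-1}|\le\|A-A'\|/(\sigma_i\sigma_i')$. This gives $|\sqrt\tau-\sqrt{\tau'}|\le\|A-A'\|\sqrt{\tau\tau'}$, and the singular case follows by continuity. Consequently, for small $c_0$, the truncated potential
\[
F_t(U)=\log\min\{\tau_t(U),\,e^{17}m^2\}
\]
is $1$-Lipschitz in $t$ for every $U$. (It is constant if $|U|>n$.)

\begin{proposition}\label{prop:relay}
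Let $Q\ge10$ be an integer and let $p_*\ge10^8$. There are an integer $p$ and a step $\eps$ with
\[
\min\{n,0.9p_*\}\le p\le\min\{n,p_*\},\qquad \frac1{2n}\Big(\frac pn\Big)^{2Q\log(4Q)}\le\eps\le1,
\]
and families $P_0,P_1,\dots$ of $n-p$ points such that, with $t_j=j\eps$:
\begin{itemize}
\item[(i)] $P_j$ and $P_{j+1}$ differ in at most one point;
\item[(ii)] $\tau_{t_j}(P_j)\le e^{16}(n/p)^{1+9/Q}$;
\item[(iii)] every point of $P_j$ lies in $\supp\mu_s$ for some $s\in[t_j-1,t_j]$, and $P_j$ is determined by the designs up to time $t_j+2$.
\end{itemize}
\end{proposition}

\begin{proof}
\emph{Step 1: parameters.} Start from $p_0=h_0=n$, $\eps_0=1/(2n)$ and $\ell_0=1$. As long as $p_{r-1}>p_*$, define level $r$ by
\[
q_r=\min\{Q,\lfloor p_{r-1}^{1/8}\rfloor\},\quad
h_r=\Big\lfloor\frac{p_{r-1}}{q_r^2}\Big\rfloor,\quad
p_r=p_{r-1}-q_rh_r,\quad
\eps_r=\frac{\eps_{r-1}}{4q_r},\quad \ell_r=2h_r\eps_r .
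\]
Let $\bar r\ge0$ be the last index, and set $p=p_{\bar r}$ and $\eps=\eps_{\bar r}$. We have $q_r\ge10$, $h_r\ge q_r^6$ and $0.9\le p_r/p_{r-1}\le1-1/(2Q)$. Thus $\bar r\le2Q\log(n/p)$, and the bounds on $p$ and $\eps$ follow.

For $r\ge2$ we have $q_r\ge0.98q_{r-1}-1\ge0.8q_{r-1}$. This gives $h_r\le2h_{r-1}$, which also holds for $r=1$. Hence
\begin{equation}\label{eq:scales}
(q_r+3)\ell_r\le h_r\eps_{r-1}\le\ell_{r-1},
\end{equation}
and in particular $\ell_r\le13^{-r}$. Define $f_0=0$ and
\[
f_r=f_{r-1}+\Big(1+\frac9{q_r}\Big)\frac{q_rh_r}{p_{r-1}}+(q_r+4)\ell_r .
\]
Since $q_rh_r=p_{r-1}-p_r$ and $1/q_r\le1/Q+2p_{r-1}^{-1/8}$, we get
\begin{equation}\label{eq:budget}
f_{\bar r}\le\sum_{j=p+1}^n\frac{1+9/Q+18j^{-1/8}}{j}+\frac76\le\Big(1+\frac9Q\Big)\log\frac np+16 .
\end{equation}
The last inequality uses $p\ge0.9\cdot10^8$ whenever the sum is nonempty. All $f_r$ are therefore below the truncation level of $F_t$.

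\emph{Step 2: the timetable.} Level $r$ consists of cohorts $Y_{r,i}$, $i\ge-q_r$, of $h_r$ points each. For $1\le\nu\le h_r$, the $\nu$th point of $Y_{r,i}$ is declared \emph{active} during
\[
\big[\,i\ell_r+(2\nu-1)\eps_r,\ (i+q_r)\ell_r+(2\nu-1)\eps_r\big)\subset\big(i\ell_r,(i+q_r+1)\ell_r\big).
\]
At most $q_rh_r$ points of level $r$ are active at any time, with equality for $t\ge0$. The activation times of level $r$ are distinct odd multiples of $\eps_r$, while those of coarser levels are even multiples of $\eps_r$. By induction, the activation times of the levels $1,\dots,r$ are pairwise distinct multiples of $\eps_r$.

Let $U_r(J)$ be the family of points of these levels that are active at some time in $J$, with $U_0(J)=\emptyset$. Then
\begin{equation}\label{eq:count}
|U_r([s,t])|\le n-p_r+\lceil(t-s)/\eps_r\rceil .
\end{equation}

\emph{Step 3: the points.} We choose the points level by level so that
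\begin{equation}\label{eq:inv}
F_t\big(U_r([t,t+\ell_r])\big)\le f_r\qquad\text{for all }t\in\R.
\end{equation}
This is trivial for $r=0$. Assume it for $r-1$, drop the index $r$ from $q,h,\ell,Y$, and put $Y_i=\emptyset$ for $i<-q$. For integers $i,j$ with $j-q\le i\le j+2$, let
\[
B_j^i=U_{r-1}([j\ell,(j+2)\ell])+Y_{j-q}+\dots+Y_{i-1}.
\]
Put $\rho=p_{r-1}-(q+3)h\ge(1-1.3/q)\,p_{r-1}$ and $\gamma=(1+3/q)h/\rho$. As $q\ge10$,
\begin{equation}\label{eq:gamma}
(q+2)\gamma\le(1+9/q)\,qh/p_{r-1}.
\end{equation}
We choose the cohorts in increasing order of $i$ and maintain
\begin{equation}\label{eq:inner}
F_{i\ell}(B_j^i)\le f_{r-1}+(i-j+q)(\gamma+\ell).
\end{equation}
For $i=j-q$ this follows from the induction hypothesis, since $(q+2)\ell\le\ell_{r-1}$. The Lipschitz property of $F$ extends it to all admissible $i\le-q$, for which $B_j^i$ contains no cohort.

Suppose that \eqref{eq:inner} holds for some $i\ge-q$. Its right-hand side is at most $f_r$, so the truncation is inactive. The $q+2$ families $B_j^i$ with $i-1\le j\le i+q$ are all contained in
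\[
U_{r-1}([(i-1)\ell,(i+q+2)\ell])+Y_{i-q-1}+\dots+Y_{i-1}.
\]
By \eqref{eq:scales} and \eqref{eq:count}, this family has at most $n-p_{r-1}+(q+2)h=n-\rho-h$ points. Let $Y_i$ be the common extension given by Lemma~\ref{lem:common} for the design at time $i\ell$. Adding it costs at most $\gamma$, and passing to time $(i+1)\ell$ costs at most $\ell$. This proves \eqref{eq:inner} for $i+1$.

Finally, let $j\ell\le t<(j+1)\ell$. The timetable shows that $U_r([t,t+\ell])$ is a subfamily of $B_j^{j+2}$. By \eqref{eq:inner} and \eqref{eq:gamma},
\[
F_t(B_j^{j+2})\le f_{r-1}+(q+2)(\gamma+\ell)+2\ell\le f_r,
\]
which proves \eqref{eq:inv}.

\emph{Step 4: conclusion.} Take $P_j=U_{\bar r}(\{t_j\})$. Step~2 gives (i), and \eqref{eq:inv} with \eqref{eq:budget} gives (ii).

The cohort $Y_{r,i}$ lies in $\supp\mu_{i\ell_r}$ and is active only within $(i\ell_r,i\ell_r+1)$. Its choice involves the design at time $i\ell_r$, earlier cohorts of level $r$, and coarser cohorts $Y_{r',i'}$ with $i'\ell_{r'}\le i\ell_r+\ell_{r-1}$. By induction, it is determined by the designs up to time $i\ell_r+\ell_0+\dots+\ell_{r-1}\le i\ell_r+2$. This proves (iii).
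\end{proof}

\section{Stability analysis}\label{sec:stab}

\begin{theorem}\label{thm:main}
Assume (A1) and (A2). Let $n<m\le N$, put $k=m-n$, and let $Q\ge10$ be an integer. There is a causal motion of $m$ sensors such that
\begin{equation}\label{eq:main}
\beta(V(t),\bar x(t))\ge c\,\Big(\frac km\Big)^{1+5/Q}\sqrt{\frac mN}\;\frac b\kappa\qquad\text{for all }t\ge0 .
\end{equation}
The sensors move one at a time, uniformly along segments, and each journey lasts at least
\begin{equation}\label{eq:duration}
\frac{c\,b^4}{\Lambda\,\kappa^{3/2}N^5}\Big(\frac{k}{28m}\Big)^{2Q\log(4Q)} .
\end{equation}
In particular, the choice $Q=10+\lceil\log(m/k)\rceil$ gives
\begin{equation}\label{eq:clean}
\beta(V(t),\bar x(t))\ge c\,\frac{m-n}{\sqrt{mN}}\;\frac b\kappa\qquad\text{for all }t\ge0 .
\end{equation}
\end{theorem}

On a bounded domain, \eqref{eq:duration} limits the speed. The limit is polynomial in $N$ for fixed $Q$, and quasi-polynomial for the choice that leads to \eqref{eq:clean}.

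\begin{proof}
\emph{Step 1: normalization.} Let $g_t(x)=V(t)^*w_x$. For a family $Z$ whose sensors have Gram matrix $G_Z$,
\begin{equation}\label{eq:gram}
\lambda_{\min}(G_Z)\,V(t)^*P_{\bW(Z)}V(t)\preceq\sum_{x\in Z}g_t(x)g_t(x)^*\preceq\|G_Z\|\,V(t)^*P_{\bW(Z)}V(t).
\end{equation}
Put $\Delta=b/(4\Lambda)$, $S_i=S(i\Delta)$ and $S_{-1}=S_0$. For $t=(i+\theta)\Delta$ with $i\ge0$ and $0\le\theta<1$, let $\mu_t$ be the mixture of the uniform measures on $S_{i-1}$ and $S_i$ with weights $1-\theta$ and $\theta$. Its atoms have mass at most $1/N\le1/m$. Extend $V$ and $\mu$ to $t<0$ by their values at $0$.

By (A1), both $S_{i-1}$ and $S_i$ have stability constant at least $b/2$ for $V(t)$. So \eqref{eq:gram} gives
\[
X_t:=\int g_tg_t^*\,d\mu_t\succeq\xi I,\qquad \xi=\frac{b^2}{4\kappa N}.
\]
With $a_t=X_t^{-1/2}g_t$, the pair $(a_t,\mu_t)$ is a normalized design that is known at time $t$.

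Since $|g_t|\le1$ and $b\le1$, the matrix $X_t$ is Lipschitz with constant $2\Lambda+1/\Delta\le6\Lambda/b$. The map $X\mapsto X^{-1/2}$ is $\frac12\xi^{-3/2}$-Lipschitz on $\{X\succeq\xi I\}$. Hence $a_t(x)$ is Lipschitz with constant $4\Lambda\xi^{-3/2}/b$. We take
\begin{equation}\label{eq:unit}
\frac{c_0\,b\,\xi^{3/2}}{4\Lambda m^{3/2}}
\end{equation}
as the new unit of time. Then \eqref{eq:slow} holds and $\Delta\ge8$.

\emph{Step 2: the motion.} Apply Proposition~\ref{prop:relay} with $p_*=\max\{10^8,k/25\}$. Then $n/p\le28m/k$, so that
\[
\tau_{t_j}(P_j)\le\tau_*:=e^{16}(28m/k)^{1+9/Q}\le Cm^2.
\]
We extend $P_j$ to a family $Z_j$ that the sensors occupy at time $t_j$. Sensors not assigned to $Z_j$ are called free.

Suppose first that $k\ge25\cdot10^8$. Then $h=\lfloor k/2\rfloor\ge11p$, and we take the extension $Z_j$ from Lemma~\ref{lem:barrier} at time $t_j$. Occupying $Z_j$ and $Z_{j+1}$ simultaneously takes at most $n-p+1+2h\le m$ sensors. During $[t_j,t_{j+1}]$, free sensors travel to the missing points of $Z_{j+1}$ while $Z_j$ stays occupied.

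Suppose next that $k<25\cdot10^8$, so that $p\le10^8$. Take the extension $Z_j$ from \eqref{eq:greedy} at time $t_j$. Since $\tau_t^{-1/2}$ is $(c_0/m)$-Lipschitz, we have $\tau_{t_j}(Z_{j+1})\le4(p+1)\tau_*$ if $c_0$ is small. The families $Z_j$ and $Z_{j+1}$ differ in at most $\min\{n,p+1\}$ points. Lemma~\ref{lem:exchange} joins them by a chain of families of $n$ points with $\tau_{t_j}\le C\tau_*$. We carry out each replacement by sending a free sensor to the new point while the $n$ current points stay occupied. On its arrival, the sensor at the old point becomes free.

In both cases there are at most $3m$ journeys in $[t_j,t_{j+1}]$, and we allot time $\eps/(3m)$ to each. With \eqref{eq:unit}, this gives \eqref{eq:duration}. Moreover, at every time in $[t_j,t_{j+1}]$ the sensors occupy a family $Z$ of at most $m$ points such that, for the design at time $t_j$,
\begin{equation}\label{eq:frame}
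A_ZA_Z^*\succeq\frac{c_1k}{\tau_*}\,I .
\end{equation}
Here $c_1>0$ is absolute and does not depend on $c_0$. No point occurs more than twice in $Z$, because a family with finite $\tau$ has no repetitions.

\emph{Step 3: causality and conclusion.} The motion on $[t_j,t_{j+1}]$ is determined by the designs up to time $t_j+3$. We make it causal by applying Step~2 to the delayed designs $(a_{t-3},\mu_{t-3})$. The family $Z$ occupied at time $t$ then satisfies \eqref{eq:frame} for a design that is at most $4$ time units old. Since then, its singular values have changed by at most $4c_0/m$. For small $c_0$ we obtain
\[
\sum_{x\in Z}a_t(x)a_t(x)^*\succeq\frac{c_1k}{4\tau_*}I,
\qquad\text{hence}\qquad
\sum_{x\in Z}g_t(x)g_t(x)^*\succeq\frac{c_1k\,\xi}{4\tau_*}I .
\]
The points of $Z$ come from the supports of $\mu_s$ with $s\in[t-5,t]$, and thus from at most three of the configurations $S_i$. Therefore $\|G_Z\|\le6\kappa$, and \eqref{eq:gram} gives
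\[
\beta(V(t),\bar x(t))^2\ge\beta(V(t),Z)^2\ge\frac{c_1k\,\xi}{24\kappa\tau_*}\ge c\,\Big(\frac km\Big)^{2+9/Q}\frac mN\,\frac{b^2}{\kappa^2}.
\]
This implies \eqref{eq:main}. If $Q\ge\log(m/k)$, then $(k/m)^{5/Q}\ge e^{-5}$, which gives \eqref{eq:clean}.
\end{proof}

\begin{remark}
Being causal, the motion can be coupled to the filter of \cite{MPV26}. Consider any interval $[0,T]$ on which the filter exists and its basis satisfies (A1) and (A2) with $N=m$. On that interval the condition $\beta>0$ of \cite[Theorems 1 and 2]{MPV26} holds, and $\beta^{-1}$ in the error bound \cite[Theorem 3]{MPV26} is at most $C\kappa m/((m-n)b)$.
\end{remark}

\begin{remark}
The proof also selects rows of a Lipschitz isometry $V(t)\in\C^{N\times n}$, $N>n$, with $\kappa=b=1$. For $m=n+1$ it produces sets of $n$ interpolation indices that change one index at a time and whose submatrices have inverses of norm $O(\sqrt{nN})$. For $N\ge2n$ this is the order of the static maximal-volume bound \cite{GTZ97}.
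\end{remark}

\section{Limits of continuous motion}\label{sec:limits}

In this section the sensors are the Gaussians \eqref{eq:gauss}, and motions need not be causal or Lipschitz. The examples have the form
\begin{equation}\label{eq:rotation}
V(t)=\cos t\;V_0+\sin t\;V_1,\qquad 0\le t\le\pi/2,
\end{equation}
where $V_0,V_1$ are isometries with orthogonal ranges. They are frozen after time $\pi/2$ and satisfy (A1) with $\Lambda=1$. Such a basis is transported by the flow of the Hamiltonian $\frac12\langle iKu,u\rangle$ with $K=V_1V_0^*-V_0V_1^*$.

We need to know that distant sensors see nothing, even when they cluster. Write $\psi_z=\psi(\cdot-z)$.

\begin{lemma}\label{lem:loc}
Fix $\psi\in L^2(\R^d)$ and $M\ge1$. For a configuration $\bar x$, let $\bar x_z$ consist of its points at distance at most $\varrho$ from $z$. As $\varrho\to\infty$,
\[
\|P_{\bW(\bar x)}\psi_z\|\le\|P_{\bW(\bar x_z)}\psi_z\|+o(1),
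\]
uniformly over $z$ and over all configurations of at most $M$ points.
\end{lemma}

The proof is in Appendix~\ref{app:loc}.

\subsection{Optimality of the factor}

\begin{theorem}\label{thm:sharp}
Let $m\ge n\ge1$ and $\eta>0$. There is a basis of the form \eqref{eq:rotation}, satisfying (A2) with $N=m$, $\kappa=2$ and $b=1/2$, such that every motion of $m$ Gaussian sensors has
\[
\inf_t\beta(V(t),\bar x(t))\le
\begin{cases}\eta&\text{if }m=n,\\ C\,(m-n+\sqrt n)/m&\text{if }m>n.\end{cases}
\]
\end{theorem}

\begin{proof}
Fix a compactly supported unit vector $\psi$ with $\langle\psi,w_0\rangle\ge0.9$ and an orthogonal $n\times n$ matrix $O$. Take sites $z_1,\dots,z_n,z_1',\dots,z_n'$ at mutual distances greater than $2\varrho$, with $\varrho$ large, and put
\[
V_0v=\sum_iv_i\psi_{z_i},\qquad V_1v=\sum_i(Ov)_i\psi_{z_i'} .
\]
For $t\le\pi/4$ place sensors at the $z_i$, and otherwise at the $z_i'$. Put the remaining $k=m-n$ sensors far from these and from each other. This gives $\beta\ge0.9/\sqrt2-o(1)$ with Gram matrix $I+o(1)$, so (A2) holds.

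\emph{The bottleneck.} Consider a motion. Let $J(t)$ be the set of $i$ for which some sensor is at distance at most $\varrho$ from $z_i$, and define $J'(t)$ likewise with $z_i'$. Then $|J|+|J'|\le m$. By Lemma~\ref{lem:loc},
\begin{equation}\label{eq:bottle}
\beta(V(t),\bar x(t))\le|(Ov)_{J'(t)}|+o(1)\qquad\text{for every unit $v$ that vanishes on }J(t).
\end{equation}
The same lemma gives $\inf_t\beta=o(1)$ unless $|J(0)|=|J'(\pi/2)|=n$, so we assume these equalities.

Let $s\ge1$ be an integer with $s+k\le n$. The subsets $\{|J|\ge n-s+1\}$ and $\{|J'|\ge s+k\}$ of $[0,\pi/2]$ are closed, disjoint and nonempty. By connectedness there is a time at which
\begin{equation}\label{eq:cross}
|J|\le n-s\qquad\text{and}\qquad|J'|\le s+k-1 .
\end{equation}
If $k=0$, take $s=1$. Then $J'$ is empty, and \eqref{eq:bottle} gives $\beta=o(1)$.

\emph{The choice of $O$.} For $k\ge1$, take $s=\lfloor n/2\rfloor$ and $r=k+\lceil C_1\sqrt n\rceil$, with $C_1$ a large absolute constant. If $r>s/2$, the claim follows from $\beta\le1$. Otherwise $s+k\le n$ and $m\le2n$. By \eqref{eq:bottle} and \eqref{eq:cross}, it then suffices to find $O$ whose $(s+k)\times s$ submatrices all have smallest singular value at most $Cr/n$.

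Draw $O$ from the Haar measure. A fixed submatrix is distributed as $G'(G^\top G)^{-1/2}$, where $G$ is an $n\times s$ standard Gaussian matrix and $G'$ consists of its first $s+k$ rows. Let $G''$ consist of the first $s$ rows, and order singular values decreasingly. By interlacing, the smallest singular value of the submatrix is at most
\[
\frac{\sigma_s(G')}{\sigma_s(G)}\le\frac{\sigma_{s-k}(G'')}{\sigma_s(G)}\le\frac{\sigma_{s-r}(G'')}{\sigma_s(G)} .
\]
Szarek \cite{Sz91} proved that, for $1\le r\le s/2$,
\[
\mathbb P\big(\sigma_{s-r}(G'')>Cr/\sqrt s\big)\le Ce^{-cr^2}.
\]
The estimate of Chen and Dongarra \cite{CD05}, in the form given in \cite[Appendix A]{HMT11}, implies that for $s\ge2$ and $\theta>0$,
\[
\mathbb P\big(\sigma_s(G)\le\theta\sqrt n\big)\le\Big(\frac{e\theta n}{n-s+1}\Big)^{n-s+1}.
\]
For large $C_1$ and $\theta=1/(200e)$, both probabilities are at most $10^{-n}$. There are at most $4^n$ submatrices, so a suitable $O$ exists.
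\end{proof}

Together with \eqref{eq:clean}, this proves \eqref{eq:headline}.

\subsection{The case of ill-conditioned configurations}

Suppose that $m$ sensors can achieve $\beta\ge b$ at each time, with no condition on their Gram matrix. Under (A1), two alternating teams of $m$ sensors can maintain any value below $b$. One sensor fewer may lose everything.

\begin{theorem}\label{thm:cluster}
Let $n=d=1$, $m\ge1$ and $\eta>0$. There are $b>0$ and a basis of the form \eqref{eq:rotation} such that at each time some configuration of $m$ Gaussian sensors has $\beta\ge b$, whereas every motion of $2m-1$ sensors has $\inf_t\beta\le\eta b$.
\end{theorem}

\begin{proof}
Let $\psi$ have unitary Fourier transform $\mathbf 1_{[\lambda,\lambda+1]}$, where $\lambda\ge1$. Let $b_j$ be the supremum of $\|P_{\bW(\bar x)}\psi\|$ over configurations of at most $j$ points, with $b_0=0$. Put $\gamma=\int_\lambda^{\lambda+1}e^{-y^2/2}dy$.

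A unit vector in the span of $j\ge1$ sensors has Fourier transform $T(y)e^{-y^2/2}$, where $T$ is a linear combination of $j$ exponentials $e^{-ixy}$ with real $x$. By Chebyshev's inequality, $|T|\le C$ on a set $E\subset[0,1]$ of measure at least $1/2$. The Tur\'an--Nazarov inequality \cite{Na94} states that
\[
\sup_J|T|\le(C|J|/|E|)^{j-1}\sup_E|T|
\]
for every interval $J\supset E$. With $J=[0,\lambda+1]$ we get $b_j\le C_j\lambda^{j-1}\gamma$. Conversely, finite differences of $m$ coalescing sensors converge to the derivative $w_0^{(m-1)}$, which gives $b_m\ge c_m\lambda^{m-1}\gamma$. We can thus fix $\lambda$ with $b_{m-1}\le\eta b_m/8$.

Take $V_0=\psi_z$ and $V_1=\psi_{z'}$, where $z'-z>2\varrho$ is a multiple of $2\pi$. These vectors are orthogonal. For large $\varrho$, a translate of one nearly optimal configuration gives $\beta\ge0.9\,b_m/\sqrt2-o(1)\ge b:=b_m/2$ at each time.

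Now consider a motion of $2m-1$ sensors. The times at which at least $m$ of them are within distance $\varrho$ of $z$ form a closed set. It is disjoint from the corresponding set for $z'$. Hence the first set misses $0$, or the second misses $\pi/2$, or some time belongs to neither. At such a time, Lemma~\ref{lem:loc} gives $\beta\le2b_{m-1}+o(1)\le\eta b$.
\end{proof}

\section{Conclusions}

Measured against well-conditioned instantaneous placements, continuous motion costs at most a factor of order $m/(m-n)$ in stability. This cost is unavoidable in the worst case when $m-n\ge\sqrt n$, so no update rule, gradient-based or otherwise, can remove it.

Three questions remain open. The first is the order of $\mathcal R(n,m)$ for $m-n\ll\sqrt n$; for one spare sensor it lies between $1/n$ and $1/\sqrt n$. The second is whether \eqref{eq:clean} can be achieved at polynomial speed. The third is to find a rule with moderate constants, since our construction is an existence proof that we have not tested numerically.

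\begin{thebibliography}{99}\small
\bibitem{ACFS02} P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM J. Comput.} 32, 2002.
\bibitem{AB13} H. Avron, C. Boutsidis. Faster subset selection for matrices and applications. \emph{SIAM J. Matrix Anal. Appl.} 34, 2013.
\bibitem{BSS12} J. Batson, D. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.} 41, 2012.
\bibitem{BS80} J. Bentley, J. Saxe. Decomposable searching problems I: static-to-dynamic transformation. \emph{J. Algorithms} 1, 1980.
\bibitem{CD05} Z. Chen, J. Dongarra. Condition numbers of Gaussian random matrices. \emph{SIAM J. Matrix Anal. Appl.} 27, 2005.
\bibitem{CD24} M. Dolbeault, M. A. Chkifa. Randomized least-squares with minimal oversampling and interpolation in general spaces. arXiv:2306.07435.
\bibitem{GTZ97} S. Goreinov, E. Tyrtyshnikov, N. Zamarashkin. A theory of pseudoskeleton approximations. \emph{Linear Algebra Appl.} 261, 1997.
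\bibitem{HMT11} N. Halko, P.-G. Martinsson, J. Tropp. Finding structure with randomness. \emph{SIAM Rev.} 53, 2011. Appendix in arXiv:0909.4061.
\bibitem{MPPY15} Y. Maday, A. Patera, J. Penn, M. Yano. A parameterized-background data-weak approach to variational data assimilation. \emph{Int. J. Numer. Methods Eng.} 102, 2015.
\bibitem{MPV25} O. Mula, C. Pagliantini, F. Vismara. Dynamical approximation and sensor placement for filtering problems. arXiv:2312.12353.
\bibitem{MPV26} O. Mula, C. Pagliantini, F. Vismara. Symplectic filtering of Hamiltonian dynamics with moving sensors. arXiv:2609.35647.
\bibitem{Na94} F. Nazarov. Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. \emph{St. Petersburg Math. J.} 5, 1994.
\bibitem{Sz91} S. Szarek. Condition numbers of random matrices. \emph{J. Complexity} 7, 1991.
\bibitem{YS26} I. Yin, L. P. Schaposnik. Movement stability of D-optimal sensor placement under projector perturbations. arXiv:2610.08152.
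\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lem:loc}}\label{app:loc}

Discard repeated points and list the sensors $x_1,x_2,\dots$ with those of $\bar x_z$ first. Let $f_1,f_2,\dots$ be the Gram--Schmidt orthonormalization of $w_{x_1},w_{x_2},\dots$. We claim that
\begin{equation}\label{eq:moment}
\int|y-x_j|^2|f_j(y)|^2dy\le d\,(2j-1).
\end{equation}

Consider the first coordinate and the operator $\mathsf A=(y^{(1)}+\partial_1)/\sqrt2$. It satisfies $\mathsf Aw_x=x^{(1)}w_x/\sqrt2$, and $\|\mathsf A^*f\|^2=\|\mathsf Af\|^2+\|f\|^2$ for Schwartz functions $f$. Thus $\mathsf Af_j=\sum_{i\le j}T_{ij}f_i$, where $T$ is upper triangular and $T_{jj}=x_j^{(1)}/\sqrt2$. Bessel's inequality gives
\[
\sum_l|T_{il}|^2\le\|\mathsf A^*f_i\|^2=1+\sum_{l\le i}|T_{li}|^2 .
\]
Sum this over $i<j$. The entries of the leading block of size $j-1$ cancel, and we obtain
\[
\|(\mathsf A-T_{jj})f_j\|^2=\sum_{i<j}|T_{ij}|^2\le j-1.
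\]
Integration by parts gives
\[
2\|(\mathsf A-T_{jj})f_j\|^2=\|(y^{(1)}-x_j^{(1)})f_j\|^2+\|\partial_1f_j\|^2-1 .
\]
The same holds for each coordinate, and \eqref{eq:moment} follows by summation.

If $|x_j-z|>\varrho$, split the inner product according to whether $|y-z|\le\varrho/2$. By \eqref{eq:moment},
\[
|\langle\psi_z,f_j\rangle|\le\frac{2\sqrt{2dM}}{\varrho}\,\|\psi\|+\|\psi\|_{L^2(|y|>\varrho/2)} .
\]
The right-hand side tends to zero independently of the configuration. There are at most $M$ such indices, and the remaining $f_j$ form an orthonormal basis of $\bW(\bar x_z)$. This proves the lemma. \qed

\end{document}
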